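# Small coarse spaces and a nearly linear multilevel Schwarz method for Helmholtz systems in random resonant media

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed number of cells per wavelength, a subdomain of $H^d$ cells in a homogeneous medium carries about $H^{d-1}$ propagating waves, and this sets the size of spectral coarse spaces. We prove that random resonant scattering removes one power of $H$, up to a logarithm. We consider finite difference and finite element Helmholtz systems on a cube of $n_h$ cells, $d=2,3$. Each cell is small compared with the wavelength and contains one independent random resonator, whose strength has a Cauchy law or a mixture of Cauchy laws with bounded parameters. The background may be heterogeneous, and no absorption is required. For the Hermitian least squares system, a two-level overlapping Schwarz (TL-OS) preconditioner with generous overlap has a uniformly bounded condition number and $O(H^{d-2}\log 2H)$ coarse functions per subdomain in expectation. A multilevel version is constructed in $O(n_h\log^{d+4}n_h)$ and applied in $O(n_h\log^4 n_h)$ expected operations in exact arithmetic. With probability $1-O(n_h^{-3})$ it inverts the system up to a relative residual $n_h^{-4}$. Media with bounded random wave speed and no resonators are not covered by these bounds.

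## 1. Introduction

Least squares formulations turn the Helmholtz equation into a Hermitian positive definite problem, to which the theory of overlapping Schwarz methods [23] applies. Coarse spaces based on local generalized eigenproblems [22] then bound the condition number in terms of a chosen threshold. Wang, Chung and Kim [24] combined such eigenproblems with the constrained energy minimizing functions of [8]. Lu, Wang, Shu and Peng [17] extended this construction to general Hermitian systems and tested it on plane wave discretizations of the Helmholtz equation, including a medium drawn at random in each cell. They do not bound the number of selected eigenfunctions, and they propose a multilevel reduction of the coarse space as future work.

At high frequency this number is the main obstacle. Wavenumber-robust two-level methods are analysed in [12, 15, 18], with coarse spaces that have to resolve the waves. In a homogeneous medium, the interaction between separated regions of diameter $H$ has numerical rank about $H^{d-1}$ [11]. This is the size of a separator, so compression of such interactions does not improve on the $O(n_h^{3(d-1)/d})$ cost of nested dissection [13]. Sweeping preconditioners [10] are often faster in practice, but have no such guarantee under strong scattering.

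Mesoscopic physics predicts that a disordered cube has only about $H^{d-2}$ open transmission channels [4]. There has been much recent rigorous work on the spectrum and transport of the Anderson model [5, 20, 25], which we do not use. We know of no published estimate that obtains smaller coarse spaces or a faster Helmholtz solver from the randomness of the medium.

In this paper we first establish a deterministic framework for invertible matrices that couple neighbouring cells. It contains a TL-OS preconditioner, an economical version whose coarse functions are supported in single subdomains, and a multilevel preconditioner. The multilevel method uses only local eigenproblems and needs neither definiteness nor symmetry. Given a bound on the norms of the matrix and its inverse, its accuracy is guaranteed, and its cost is bounded by the far-field ranks of the inverse (Theorem 2.5).

We then apply the framework to Helmholtz systems with one Cauchy-distributed resonator in each subwavelength cell (Assumptions 2 and 3), and obtain the following results.

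1. With overlap $\delta$, the TL-OS preconditioner has bounded condition number and needs $O(\delta^{-1}H^{d-1}\log 2H)$ coarse functions per subdomain in expectation (Theorem 3.7). In a homogeneous medium the same eigenproblem selects at least $cH^{d-1}$ functions for every $\delta\le H$.
2. Far-field blocks of the inverse have $\tau$-rank $O(H^{d-2}\log(n_h/\tau))$ in expectation, outside an event of probability $O(n_h^{-3})$ (Lemma 3.9).
3. With high probability the multilevel method solves the system, at nearly linear expected cost, in both two and three dimensions (Theorem 3.10).

Several ingredients are borrowed. Our local eigenproblems are $\ell^2$ versions of those of Babuška and Lipton [1], and the global coarse functions follow [17]. The multilevel construction is related to gamblets [21], strong skeletonization [19] and multilevel spectral methods [2]. For elliptic operators, the existence of low-rank far-field approximations goes back to [3]. The probabilistic estimate combines Lloyd's averaging [16] with exponential weights, as in [9, 14]; see [6] for Cauchy disorder in that setting. Comparing a random scatterer with an absorber is the idea of Büttiker's voltage probe [7]. All estimates that we need are proved below.

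Section 2 contains the deterministic framework. Section 3 treats random resonant media, and section 4 lists what remains open.

## 2. Hermitian variational problem and preconditioned theory

Let $d\in\{2,3\}$ and $n=2^J$ with $J\ge1$. Let $\Omega=\{1,\dots,n\}^d$ be a set of $n_h=n^d$ cells, with the maximum-norm distance. Each cell carries at most $p$ unknowns, and $V_h$ is the space of all complex vectors, with the Euclidean inner product.

For $Z\subset\Omega$, let $V(Z)$ be the vectors supported in $Z$, let $\chi_Z$ be the orthogonal projector onto $V(Z)$, and put $\|u\|_Z=\|\chi_Zu\|$. We write $Z^+$ for the cells within distance one of $Z$, and $\partial Z$ for the cells of $Z$ with a neighbour in $\Omega\setminus Z$. The orthogonal projector onto a subspace $W$ is $\Pi_W$.

Let $L$ be an invertible matrix that couples only cells at distance at most one, and let $G=L^{-1}$. The system $Lu=f$ is equivalent to the Hermitian positive definite problem
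$$a(u,v):=(Lu,Lv)=(f,Lv)\qquad\forall v\in V_h,$$
whose operator is $A_h=L^*L$.

For a linear map $T$, let $\mathfrak n(T;\varepsilon)$ be the number of singular values larger than $\varepsilon$. We use three standard facts.

- $\mathfrak n(T;\varepsilon)$ is the least codimension of a subspace on which $\|Tu\|\le\varepsilon\|u\|$.
- $\mathfrak n(T_1+T_2;\varepsilon_1+\varepsilon_2)\le\mathfrak n(T_1;\varepsilon_1)+\mathfrak n(T_2;\varepsilon_2)$.
- If $U$ is spanned by the left singular vectors with singular values larger than $\varepsilon$, then $\operatorname{dist}(Tu,U)\le\varepsilon\|u\|$ for all $u$.

For $X\subset Z$, define
$$\mathcal S_L(Z)=\{u\in V_h:\chi_ZLu=0\},\qquad \nu_L(X,Z;\varepsilon)=\mathfrak n\big(\chi_X|_{\mathcal S_L(Z)};\varepsilon\big).$$
Thus $\nu_L$ counts the solutions in $Z$ that have a significant part in $X$.

### 2.1. TL-OS preconditioner

Divide $\Omega$ into cubes $\Omega_1,\dots,\Omega_N$ of side $H$. For an integer $1\le\delta\le H$, let $\Omega_i'$ consist of the cells within distance $\delta$ of $\Omega_i$. Each cell lies in at most $M=5^d$ of the sets $(\Omega_i')^+$.

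Let $V_i=V(\Omega_i')$ and $P_i=\Pi_{LV_i}$. We introduce the local eigenproblem: find $\phi\in V(\Omega_i)$ and $\lambda$ such that
$$((I-P_i)\phi,g)=\lambda(\phi,g)\qquad\forall g\in V(\Omega_i).\tag{2.1}$$
The quadratic form on the left is $\min_{v\in V_i}\|\phi-Lv\|^2$. It measures how much of the source $\phi$ cannot be produced by a local function.

Let $\Phi_i$ be spanned by the eigenvectors with $\lambda>1/(4M)$, and put $l_i=\dim\Phi_i$ and $\Phi=\bigoplus_i\Phi_i$. Since $(LV_i)^\perp=\mathcal S_{L^*}(\Omega_i')$, we have
$$l_i=\nu_{L^*}\big(\Omega_i,\Omega_i';(4M)^{-1/2}\big).\tag{2.2}$$

For a coarse space $V_0$, the TL-OS preconditioner is
$$B^{-1}(V_0)=\sum_{i=0}^N I_iA_i^{-1}I_i^*,$$
where $I_i:V_i\to V_h$ is the injection and $A_i=I_i^*A_hI_i$. Our first choice is $V_0=G\Phi$. It is spanned by the functions $\psi$ with $a(\psi,v)=(\phi,Lv)$ for all $v\in V_h$, where $\phi\in\Phi$.

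### 2.2. Condition number estimate

**Lemma 2.1.** *Let $0\le\vartheta<1/2$. If $\operatorname{dist}(f,LV_0)\le\vartheta\|f\|$ for all $f\in\Phi$, then*
$$\kappa(B^{-1}(V_0)A_h)\le (M+1)(1/2-\vartheta)^{-2}.$$

*Proof.* With $P_0=\Pi_{LV_0}$ we have $LB^{-1}A_hL^{-1}=\sum_{i\ge0}P_i$. For $i\ge1$, $\|P_if\|\le\|f\|_{(\Omega_i')^+}$. So the largest eigenvalue is at most $M+1$.

Decompose $f=\sum_{i\ge0}f_i$ orthogonally, with $f_0\in\Phi$ and $f_i\in V(\Omega_i)\ominus\Phi_i$, and put $e_i=f_i-P_if_i$. Then $\|e_0\|\le\vartheta\|f\|$. For $i\ge1$, the vector $e_i$ is supported in $(\Omega_i')^+$ and $\|e_i\|^2\le\|f_i\|^2/(4M)$. Hence $\|\sum_{i\ge1}e_i\|\le\|f\|/2$, and
$$\|f\|^2=\sum_{i\ge0}(f_i,P_if)+\Big(\sum_{i\ge0}e_i,f\Big)\le\|f\|\Big(\sum_{i\ge0}\|P_if\|^2\Big)^{1/2}+\Big(\frac12+\vartheta\Big)\|f\|^2 .$$
So the smallest eigenvalue is at least $(1/2-\vartheta)^2$. ∎

Taking $\vartheta=0$ gives the following result.

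**Theorem 2.2.** *The space $G\Phi$ has dimension $\sum_il_i$, and $\kappa(B^{-1}(G\Phi)A_h)\le4(M+1)$.*

### 2.3. An economical TL-OS preconditioner

The functions in $G\Phi$ are global. To replace them by local ones, we fix a parameter $\Theta\ge n_h^2$.

**Assumption 1.** $\|L\|\le\Theta$ and $\|G\|\le\Theta$.

Put $\varepsilon_0=(4\sqrt M\,\Theta^2)^{-1}$ and
$$\mathcal S_i=\{u\in V((\Omega_i')^+):\ \chi_{\Omega_i'}Lu\in\chi_{\Omega_i'}\Phi\}.$$
Let $U_i\subset V(\Omega_i)$ be spanned by the left singular vectors of $\chi_{\Omega_i}|_{\mathcal S_i}$ with singular values larger than $\varepsilon_0$, and let $U=\bigoplus_iU_i$. These spaces are computed locally.

**Theorem 2.3.** *We have*
$$\dim U_i\le\nu_L(\Omega_i,\Omega_i';\varepsilon_0)+\sum_{j:\,\Omega_j\cap\Omega_i'\ne\emptyset}l_j.\tag{2.3}$$
*If Assumption 1 holds, then $\kappa(B^{-1}(U)A_h)\le16(M+1)$.*

*Proof.* The codimension of $\mathcal S_i\cap\mathcal S_L(\Omega_i')$ in $\mathcal S_i$ is at most the sum in (2.3). This proves the first claim.

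For $f\in\Phi$, the restriction of $Gf$ to $(\Omega_i')^+$ lies in $\mathcal S_i$. Therefore
$$\operatorname{dist}(Gf,U)^2\le\varepsilon_0^2\sum_i\|Gf\|^2_{(\Omega_i')^+}\le\varepsilon_0^2M\Theta^2\|f\|^2 .$$
Multiplying by $\|L\|$ gives $\operatorname{dist}(f,LU)\le\|f\|/4$, and Lemma 2.1 applies. ∎

### 2.4. A multilevel preconditioner

For $0\le\ell\le J$, divide $\Omega$ into cubes of side $2^\ell$, called the cubes of level $\ell$. For such a cube $Q$, let $Q'$ and $Q''$ consist of the cells within distance $2^\ell$ and $2^{\ell+1}$ of $Q$. Both are unions of cubes of level $\ell$. Put
$$\tau_\ell=\Theta^{-3(J-\ell)}.$$

We construct source spaces $\Phi^\ell=\bigoplus_Q\Phi_Q$ and solution spaces $U^\ell=\bigoplus_QU_Q$, where $Q$ runs over level $\ell$ and $\Phi_Q,U_Q\subset V(Q)$. On level $0$, take $\Phi_Q=U_Q=V(Q)$. On level $\ell\ge1$, perform Step 1 for all cubes and then Step 2 for all cubes.

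**Step 1.** For $f\in\Phi^{\ell-1}\cap V(Q)$, let $E_Qf$ minimize $\|f-Lv\|$ over $v\in U^{\ell-1}\cap V(Q')$. Diagonalize the form $\|f-LE_Qf\|^2$ with respect to $\|f\|^2$. Let $\Phi_Q$ be spanned by the eigenvectors with eigenvalues larger than $(2\Theta\tau_{\ell-1})^2$, and $W_Q$ by the others.

**Step 2.** Equip $U^{\ell-1}\cap V(Q'')$ with the norm
$$|u|_*^2=\tau_{\ell-1}^2\|u\|^2+\|(I-\Pi_{\Phi^\ell})Lu\|_{Q'}^2 .$$
Let $U_Q$ be spanned by the left singular vectors of $\chi_Q$, as a map from this space to $V(Q)$, with singular values larger than $2\Theta$.

Summing over the cubes of levels $1,\dots,J$, define
$$E=\sum_QE_Q\Pi_{W_Q},\qquad B_{\rm ML}^{-1}=EE^*.$$
The spaces $W_Q$ are mutually orthogonal. Hence $B_{\rm ML}^{-1}$ is a sum of local operators acting in the spaces $V(Q')$.

The analysis uses the far-field ranks
$$r_Q=\max\big\{\mathfrak n(\chi_{\Omega\setminus Q'}G\chi_Q;\tau_0),\ \mathfrak n(\chi_QG\chi_{\Omega\setminus Q'};\tau_0)\big\}$$
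on levels $\ell\ge1$, and $r_Q=p$ on level $0$. The algorithm does not need to know them.

**Lemma 2.4.** *Under Assumption 1, on every level $\ell$,*
$$\operatorname{dist}(Gf,U^\ell)\le\tau_\ell\|f\|\qquad\forall f\in\Phi^\ell,\tag{2.4}$$
$$\dim\Phi_Q\le r_Q,\qquad\dim U_Q\le r_Q+\sum_{R\subset Q'}r_R,\tag{2.5}$$
*where $R$ runs over cubes of level $\ell$.*

*Proof.* The claims are clear for $\ell=0$. Let $\ell\ge1$, and assume (2.4) on level $\ell-1$.

*Dimension of $\Phi_Q$.* On a subspace of $\Phi^{\ell-1}\cap V(Q)$ of codimension at most $r_Q$, we have $\|Gf\|_{\Omega\setminus Q'}\le\tau_0\|f\|$. For such $f$, the vector $v=\chi_{Q'}\Pi_{U^{\ell-1}}Gf$ is admissible in Step 1, and
$$\|f-Lv\|\le\Theta\|Gf-v\|\le\Theta(\tau_0+\tau_{\ell-1})\|f\|\le2\Theta\tau_{\ell-1}\|f\|.$$
Thus $\dim\Phi_Q\le r_Q$.

*Dimension of $U_Q$.* For $u\in U^{\ell-1}\cap V(Q'')$, write
$$\chi_Qu=\chi_QG\chi_{\Omega\setminus Q'}Lu+\chi_QG\chi_{Q'}\Pi_{\Phi^\ell}Lu+\chi_QG\chi_{Q'}(I-\Pi_{\Phi^\ell})Lu .$$
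The first term is a map of rank at most $r_Q$ plus a remainder bounded by $\tau_0\Theta\|u\|\le\Theta|u|_*$. The second has rank at most $\sum_{R\subset Q'}\dim\Phi_R$. The third is bounded by $\Theta|u|_*$. This proves (2.5).

*Approximation.* Let $f\in\Phi^\ell\subset\Phi^{\ell-1}$ and $w=\Pi_{U^{\ell-1}}Gf$. Then $\|w\|\le\Theta\|f\|$ and
$$\|(I-\Pi_{\Phi^\ell})Lw\|\le\|L(w-Gf)\|\le\Theta\tau_{\ell-1}\|f\|.$$
The vector $u=\chi_{Q''}w$ satisfies $Lu=Lw$ on $Q'$, and $\Pi_{\Phi^\ell}$ commutes with $\chi_{Q'}$. Hence $|u|_*\le\sqrt2\,\Theta\tau_{\ell-1}\|f\|$, and Step 2 gives
$$\operatorname{dist}(\chi_Qw,U_Q)\le3\Theta^2\tau_{\ell-1}\|f\|.$$
There are at most $n_h$ cubes, and $\Theta\ge n_h^2\ge16$. Therefore
$$\operatorname{dist}(Gf,U^\ell)\le(1+3\sqrt{n_h}\,\Theta^2)\tau_{\ell-1}\|f\|\le\tau_\ell\|f\|.\qquad∎$$

We count operations in exact arithmetic and, as usual, charge $O(m^3)$ for a Hermitian eigenproblem of order $m$.

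**Theorem 2.5.** *Under Assumption 1,*
$$\|I-LE\|\le\Theta^{-1},\qquad\kappa(B_{\rm ML}^{-1}A_h)<2.$$
*The construction costs $O(\sum_Q(1+r_Q)^3)$ operations, and applying $E$ or $E^*$ costs $O(\sum_Q(1+r_Q)^2)$. The sums run over all levels, and the constants depend only on $d$ and $p$. Without Assumption 1, both costs are $O(n_h^3)$.*

*Proof.* On level $J$ we have $r_\Omega=0$, so $\Phi^J=\{0\}$ and $V_h=\bigoplus_QW_Q$. By Step 1, $\|f-LE_Qf\|\le2\Theta^{-2}\|f\|$ for $f\in W_Q$. There are at most $n_h$ cubes on levels $\ell\ge1$, so the Cauchy–Schwarz inequality gives
$$\|I-LE\|\le2\sqrt{n_h}\,\Theta^{-2}\le\Theta^{-1}.$$
Since $B_{\rm ML}^{-1}A_h$ is similar to $(LE)(LE)^*$, its condition number is at most $(17/15)^2<2$.

For the cost, store orthonormal bases of $\Phi_Q$, $W_Q$ and $U_Q$ by their coefficients in the bases of the children of $Q$. For each cube $R$, also store the Gram matrix $\mathcal G_R$ of the following vectors:

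- the basis of $\Phi_R$;
- the vectors $\chi_RLu$, where $u$ runs through the bases of $U_{R_1}$ for the cubes $R_1\subset R'$ of the same level.

By locality, $\chi_RLu=0$ for every other basis vector $u$ of that level.

Consider a cube $Q$ of level $\ell$. The form $\|f-Lv\|^2$ in Step 1 is a sum of forms given by $\mathcal G_R$, over the cubes $R\subset Q''$ of level $\ell-1$. The quantities $\|Lu\|_{Q'}^2$ and $(Lu,\phi)$ needed in Step 2 come from the same matrices. Finally, $\mathcal G_Q$ is the sum of the Gram matrices of the children of $Q$, transformed to the new bases.

So $Q$ requires a bounded number of dense operations on matrices of order $O(m_Q)$. Here $m_Q$ is one plus the sum of $\dim\Phi_R+\dim U_R$ over a bounded number of nearby cubes $R$ of level $\ell-1$. Each $R$ occurs for a bounded number of cubes $Q$, so (2.5) gives the construction cost.

To apply $E$, compute the coefficients of all $\Pi_{W_Q}f$ in an upward pass, apply the matrices $E_Q$, and expand the results in a downward pass. This costs $O(m_Q^2)$ per cube, and $E^*$ is applied by reversing the steps. The last claim follows from $m_Q=O(|Q|)$. ∎

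**Remark 2.6.** The commutator $[L,\chi_Q]$ has rank $O(2^{\ell(d-1)})$, and $[G,\chi_Q]=-G[L,\chi_Q]G$. Hence $r_Q=O(2^{\ell(d-1)})$ for every $L$. Under Assumption 1, the construction therefore never exceeds the order of cost of nested dissection.

## 3. Preconditioners for Helmholtz equations in random resonant media

### 3.1. Model problem

Fix $\beta\ge1$. For each cell $x$, let $e_x$ be the coordinate vector of one of its unknowns.

**Assumption 2.** The matrix has the form
$$L=K+iD+\sum_{x\in\Omega}v_xe_xe_x^T,\qquad v_x=b_x+\gamma_x\xi_x .$$
Here $K$ is real symmetric and couples only cells at distance at most one, and $D\ge0$ is diagonal. The $b_x$ are real, $\gamma_x>0$, and the $\xi_x$ are independent standard Cauchy variables. The numbers $\|K\|$, $\|D\|$, $|b_x|$, $\gamma_x$ and $\gamma_x^{-1}$ are at most $\beta$.

**Assumption 3.** For all $w\in V_h$,
$$\|w\|^2\le\beta^2\Big(\|Kw\|^2+\sum_x|e_x^Tw|^2\Big).$$

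Both assumptions are in force in the rest of this section, and $C$ denotes constants that depend only on $d$, $p$ and $\beta$. The case $D=0$ is allowed. If $K$, $D$, $b_x$ and $\gamma_x$ are random, independent of the $\xi_x$, and satisfy these bounds, then all results follow by conditioning.

Assumption 3 is automatic when $p=1$, which covers the standard finite difference scheme. For finite elements it says that the cells are small compared with the wavelength, as the following model shows.

**Model 1.** Consider $-\Delta u-k(\boldsymbol x)^2u=f$ on $(0,n)^d$, where $k$ is real and bounded. Impose a Neumann condition, or an impedance condition with a nonnegative lumped boundary mass matrix. The high-frequency limit is $n\to\infty$.

Use Lagrange elements, with the same fixed mesh in each unit cell. Assign each node to the half-open cell containing it, and nodes on the upper faces of the cube to the adjacent cell. Let $K$ be the matrix of $\int(\nabla u\cdot\nabla\bar w-k^2u\bar w)$.

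At a fixed node $z_x$ of each cell, attach a closed side branch with fixed impedance and random travel time $t_x$. The solution in the branch is a sum of two plane waves. Eliminating it adds $v_xu(z_x)\overline{w(z_x)}$ to the form, where $v_x=-\gamma\tan(\omega t_x)$, $\omega$ is the angular frequency, and $\gamma>0$ is the coupling strength.

The local finite element space has finite dimension, so there is a constant $C_P$, independent of $n$, with
$$\|w\|_{L^2}^2\le C_P\Big(\|\nabla w\|_{L^2}^2+\sum_x|w(z_x)|^2\Big).$$
If $C_P\|k\|_\infty^2\le1/2$, it follows that
$$\tfrac12\|w\|_{L^2}^2\le C_P\Big(|(Kw,w)|+\sum_x|w(z_x)|^2\Big).$$
This gives Assumption 3, since the $L^2$ and Euclidean norms are uniformly equivalent.

**Remark 3.1.** If $\theta=-\omega t_x$ is uniform modulo $\pi$, then $\gamma\tan\theta$ has a Cauchy law. More generally, the phases may be independent with any fixed positive real-analytic density modulo $\pi$, such as a wrapped normal density.

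To see this, let $\hat\rho_j$ be the Fourier coefficients of the density of $e^{2i\theta}$. For $r<1$ close to one, the function with coefficients $r^{-|j|}\hat\rho_j$ is still a positive density. So the law of $e^{2i\theta}$ is a mixture of harmonic measures of the unit disc, with poles on $|z|=r$. The map $z\mapsto i(1-z)/(1+z)$ sends $e^{2i\theta}$ to $\tan\theta$. It sends these harmonic measures to Cauchy laws whose parameters lie in a compact subset of the upper half-plane.

### 3.2. Decay of the local eigenvalues

We estimate $\nu_L$ through a determinant. For a real square matrix $T$ and a positive diagonal matrix $Y$, put
$$\mathcal M(T,Y)=\begin{pmatrix}Y&T\\-T^T&Y\end{pmatrix}.$$
Its symmetric part is positive definite, so its determinant is positive. If $T$ is symmetric, then $\mathcal M(T,Y)$ is the real form of the complex matrix $Y-iT$.

**Lemma 3.2.** *Let $\Gamma\ge0$ be diagonal, and let $\Xi$ be diagonal with independent standard Cauchy entries. Then*
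$$\mathbb E\log\det\mathcal M(T+\Gamma\Xi,Y)\le\log\det\mathcal M(T,Y+\Gamma),$$
*with equality if $T$ is symmetric.*

*Proof.* The logarithm is bounded below by $2\log\det Y$ and grows at most logarithmically in $\Xi$, so it is integrable. By Fubini's theorem, it suffices to treat one diagonal entry $j$, with $\Gamma_{jj}=\gamma$.

Take the Schur complement of $\mathcal M(T,Y)$ onto the two indices belonging to $j$. It inherits a positive definite symmetric part. It also inherits the symmetry of $\operatorname{diag}(I,-I)\mathcal M$. So it has the form
$$\begin{pmatrix}\alpha_1&c\\-c&\alpha_2\end{pmatrix},\qquad\alpha_1,\alpha_2>0,\quad c\in\mathbb R .$$
Adding $s$ to $T_{jj}$ and $y$ to $Y_{jj}$ makes the determinant equal to a fixed positive number times $(\alpha_1+y)(\alpha_2+y)+(c+s)^2$.

Apply Poisson's formula to the harmonic function $z\mapsto\log|z+c+i\sqrt{\alpha_1\alpha_2}|^2$ in the upper half-plane. This gives
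$$\mathbb E\log\big(\alpha_1\alpha_2+(c+\gamma\xi)^2\big)=\log\big((\sqrt{\alpha_1\alpha_2}+\gamma)^2+c^2\big)\le\log\big((\alpha_1+\gamma)(\alpha_2+\gamma)+c^2\big).$$
If $T$ is symmetric, the Schur complement is the real form of a complex number. Then $\alpha_1=\alpha_2$ and equality holds. ∎

For a real diagonal matrix $q$, write $T_q=e^qTe^{-q}$. For symmetric $T$, define
$$F(T,Y,q)=\log\det\mathcal M(T_q,Y)-\log\det\mathcal M(T,Y),$$
$$S=I-2iY^{1/2}(T+iY)^{-1}Y^{1/2}.$$

**Lemma 3.3.** *If $\sigma_j$ are the singular values of $S_q=e^qSe^{-q}$, then*
$$F(T,Y,q)=\sum_j\log\cosh(\log\sigma_j).$$
*In particular, every term of the sum is nonnegative.*

*Proof.* Let $\hat T=Y^{-1/2}TY^{-1/2}$ and $W=e^{2q}$, and let $m$ be the order of $T$. Then $S=(\hat T-i)(\hat T+i)^{-1}$ is unitary, so $\prod_j\sigma_j=1$. We have
$$e^F=\frac{\det(I+\hat T_q^T\hat T_q)}{\det(I+\hat T^2)}=\frac{\det(W+\hat TW\hat T)}{\det W\,\det(I+\hat T^2)} .$$
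Moreover,
$$(\hat T+i)^*(W+S^*WS)(\hat T+i)=2(W+\hat TW\hat T).$$
Taking determinants gives
$$e^F=2^{-m}\det(I+S_q^*S_q)=\prod_j\frac{1+\sigma_j^2}{2}=\prod_j\frac{\sigma_j+\sigma_j^{-1}}2.\qquad∎$$

Now fix a nonempty $Z\subset\Omega$ and $0<\eta\le1$. A subscript $Z$ denotes a principal submatrix. On $V(Z)$, put
$$T=K_Z+\sum_{x\in Z}v_xe_xe_x^T,\qquad Y=D_Z+\chi_{\partial Z}+\eta I,\qquad G_\eta=(T+iY)^{-1}.$$
Let $\bar T$ be $T$ with each $v_x$ replaced by $b_x$, and let $\Gamma=\sum_{x\in Z}\gamma_xe_xe_x^T$. A real function $q$ on the cells of $Z$ is regarded as a diagonal matrix, and
$$\mathcal E(q)=\sum_{x,y\in Z,\ |x-y|=1}(q_x-q_y)^2 .$$

**Lemma 3.4.** *We have*
$$\mathbb E\|\eta G_\eta\|_F^2\le C_1\eta|Z|,\tag{3.1}$$
*where $\|\cdot\|_F$ is the Frobenius norm and $C_1\ge1$ depends only on $d,p,\beta$. If $|q_x-q_y|\le1$ for all neighbours $x,y\in Z$, then*
$$\mathbb E\,F(T,Y,q)\le C\,\mathcal E(q).\tag{3.2}$$

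*Proof.* We first show that $\bar L=\bar T+i(Y+\Gamma)$ satisfies
$$\|\bar L^{-1}\|\le C.\tag{3.3}$$
Let $w\in V(Z)$ and $g=\bar Lw$. Taking the imaginary part of $(g,w)$ gives $((Y+\Gamma)w,w)\le\|g\|\|w\|$. Hence
$$\|(Y+\Gamma)w\|^2+\|w\|_{\partial Z}^2+\sum_x|e_x^Tw|^2\le C\|g\|\|w\|.$$
On $Z$ we have $Kw=g-i(Y+\Gamma)w-\sum_xb_xe_xe_x^Tw$. Outside $Z$ we have $\|Kw\|_{\Omega\setminus Z}\le\beta\|w\|_{\partial Z}$. Assumption 3 now gives $\|w\|^2\le C(\|g\|^2+\|g\|\|w\|)$, which proves (3.3).

As a function of each $v_x$, the matrix $G_\eta$ is holomorphic in the upper half-plane and bounded by $1/\eta$. Poisson's formula therefore gives $\mathbb EG_\eta=\bar L^{-1}$. Also,
$$\eta G_\eta^*G_\eta\le G_\eta^*YG_\eta=\frac{G_\eta^*-G_\eta}{2i}.$$
Taking traces and expectations proves (3.1).

Since $e^q$ commutes with diagonal matrices, Lemma 3.2 applies to both terms of $F$. It gives an inequality for the first term and an equality for the second. Thus
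$$\mathbb EF(T,Y,q)\le F(\bar T,Y+\Gamma,q).$$

To bound the right side, put $\Delta=\bar T_q-\bar T$. Its blocks satisfy
$$\Delta_{xy}=(e^{q_x-q_y}-1)K_{xy},\qquad(\Delta+\Delta^T)_{xy}=2(\cosh(q_x-q_y)-1)K_{xy}.$$
The matrix $\bar L^{-1}$ is complex symmetric. Hence
$$\mathcal M(\bar T,Y+\Gamma)^{-1}=\begin{pmatrix}N_1&N_2\\-N_2&N_1\end{pmatrix},$$
with real symmetric $N_1,N_2$ whose norms are bounded by (3.3). Then $F(\bar T,Y+\Gamma,q)=\log\det(I+\mathcal B)$, where
$$\mathcal B=\begin{pmatrix}N_1&N_2\\-N_2&N_1\end{pmatrix}\begin{pmatrix}0&\Delta\\-\Delta^T&0\end{pmatrix}.$$
The inequality $\log t\le t-1$ gives
$$\log\det(I+\mathcal B)=\tfrac12\log\det\big((I+\mathcal B)^T(I+\mathcal B)\big)\le\operatorname{tr}\mathcal B+\tfrac12\|\mathcal B\|_F^2 .$$
Finally, $\operatorname{tr}\mathcal B=-\operatorname{tr}N_2(\Delta+\Delta^T)\le C\mathcal E(q)$, and $\|\mathcal B\|_F^2\le C\|\Delta\|_F^2\le C\mathcal E(q)$. This proves (3.2). ∎

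The bound (3.2) is quadratic in the gradient of $q$ and uniform as $\eta\to0$. This is what saves a power of the subdomain size.

**Theorem 3.5.** *Let $\emptyset\ne X\subset Z$, $1\le\delta\le\operatorname{dist}(X,\partial Z)$ and $0<\varepsilon\le1$. Then*
$$\mathbb E\,\nu_L(X,Z;\varepsilon)\le1+C\Big(\frac{|Z\setminus X|}{\delta^2}+\frac{|\partial Z|}{\delta}\Big)\log\frac{2|Z|}{\varepsilon}.$$
*The variable $\nu_L(X,Z;\varepsilon)$ depends only on the $v_x$ with $x\in Z$, and it equals $\nu_{L^*}(X,Z;\varepsilon)$.*

*Proof.* The last sentence follows from the definition and from the fact that $L^*$ is the complex conjugate of $L$.

Take $\eta=\varepsilon^2/(4C_1|Z|)$. For $u\in\mathcal S_L(Z)$,
$$(T+iY)\chi_Zu=g+i\eta\chi_Zu,\qquad g=-\chi_ZK\chi_{\Omega\setminus Z}u+i\chi_{\partial Z}u .$$
Here $g\in V(\partial Z)$ and $\|g\|\le(\beta+1)\|u\|$. Consequently,
$$\nu_L(X,Z;\varepsilon)\le\mathfrak n(\eta G_\eta;\varepsilon/2)+m,\qquad m=\mathfrak n\Big(\chi_XG_\eta\chi_{\partial Z};\frac{\varepsilon}{2\beta+2}\Big).$$
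By (3.1), the first term has expectation at most one.

To bound $m$, put $\lambda=\log\frac{\beta+1}{\eta\varepsilon}$. Then $2\le\lambda\le C\log(2|Z|/\varepsilon)$. If $2\lambda>\delta$, we simply use
$$m\le p|\partial Z|\le2p\lambda|\partial Z|/\delta .$$

If $2\lambda\le\delta$, choose
$$q_x=2\lambda\max\{0,\,1-\operatorname{dist}(x,X)/\delta\}.$$
This function equals $2\lambda$ on $X$, vanishes on $\partial Z$, and differs by at most $2\lambda/\delta\le1$ between neighbours. Since $Y\ge\eta I$, the block $\chi_XS\chi_{\partial Z}$ has at least $m$ singular values larger than $e^{-\lambda}$. Also,
$$\chi_XS_q\chi_{\partial Z}=e^{2\lambda}\chi_XS\chi_{\partial Z}.$$
So $S_q$ has at least $m$ singular values larger than $e^\lambda$. Lemma 3.3 gives
$$F(T,Y,q)\ge m\log\cosh\lambda\ge m\lambda/2 .$$
Only pairs with a cell in $Z\setminus X$ contribute to $\mathcal E(q)$, so $\mathcal E(q)\le C|Z\setminus X|\lambda^2/\delta^2$. By (3.2), $\mathbb Em\le C|Z\setminus X|\lambda/\delta^2$. ∎

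### 3.3. Coarse space dimension and computational complexity

From now on, $\Theta=n_h^4$, and $\mathcal A$ is the event that Assumption 1 holds.

**Lemma 3.6.** *The matrix $L$ is almost surely invertible, and $\mathbb P(\mathcal A^c)\le Cn_h^{-3}$.*

*Proof.* Take $Z=\Omega$, so that $G_\eta=(L+i\eta)^{-1}$. If $L$ has a singular value smaller than $\eta$, then $\|\eta G_\eta\|>1/2$. By (3.1), this has probability at most $4C_1\eta n_h$. Let $\eta\to0$ to obtain invertibility, and take $\eta=1/\Theta$ to bound $\|G\|$.

For the norm of $L$, use $\|L\|\le3\beta+\beta\max_x|\xi_x|$ and $\mathbb P(|\xi_x|>t)\le1/t$. ∎

**Theorem 3.7.** *Let Assumptions 2 and 3 hold, and let $1\le\delta\le H$.*

*(i) Almost surely $\kappa(B^{-1}(G\Phi)A_h)\le4(5^d+1)$, and*
$$\mathbb E\,l_i\le C\,\frac{H^{d-1}}{\delta}\log 2H .$$

*(ii) With probability at least $1-Cn_h^{-3}$, $\kappa(B^{-1}(U)A_h)\le16(5^d+1)$. The functions in $U_i$ are supported in $\Omega_i$, and*
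$$\mathbb E\dim U_i\le C\,\frac{H^{d-1}}{\delta}\log n_h .$$

*Proof.* We have $\operatorname{dist}(\Omega_i,\partial\Omega_i')\ge\delta$, $|\Omega_i'\setminus\Omega_i|\le CH^{d-1}\delta$ and $|\partial\Omega_i'|\le CH^{d-1}$. Apply Theorem 3.5 to (2.2) and (2.3). The condition numbers follow from Theorems 2.2 and 2.3 and Lemma 3.6. ∎

For $d=2$ and $\delta=H$, part (i) gives $O(\log2H)$ coarse functions per subdomain, although the subdomain may be many wavelengths across.

**Remark 3.8.** The gain is due to the randomness. Let $L=-\Delta_h-k^2$ be the finite difference operator with constant $0<k<2$, and let $\Omega_i$ be far from the boundary.

For each $\zeta'\in(2\pi/H)\mathbb Z^{d-1}$ of Euclidean length at most $k$, there is a real $\zeta_d$ such that $e^{i\zeta\cdot x}$ solves the homogeneous equation. These waves are orthogonal on $\Omega_i$. Any combination of them has the same norm on all translates of $\Omega_i$ by $H\mathbb Z^d$, so it satisfies $\|u\|_{\Omega_i}^2\ge M^{-1}\|u\|^2_{(\Omega_i')^+}$. By (2.2), $l_i\ge c(kH)^{d-1}$ for every $\delta\le H$.

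For the multilevel method we need third moments of the far-field ranks. They come from using several independent shells.

**Lemma 3.9.** *For a cube $Q$ of side $H=2^\ell$ and $0<\tau\le1$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathfrak n(\chi_QG\chi_{\Omega\setminus Q'};\tau)^3\big]\le C\Big(H^{d-2}\log\frac{n_h}{\tau}\Big)^3 .$$

*Proof.* The claim is trivial if $H<16$ or $Q'=\Omega$. Otherwise, for $j=1,\dots,4$, put $m_j=(2j-1)H/8$ and
$$Z_j=\{x:(j-1)H/4<\operatorname{dist}(x,Q)\le jH/4\},$$
$$X_j=\{x:\operatorname{dist}(x,Q)\in\{m_j,m_j+1\}\}.$$
The shells $Z_j$ are disjoint subsets of $Q'$. They satisfy $|Z_j|\le CH^d$, $|\partial Z_j|\le CH^{d-1}$ and $\operatorname{dist}(X_j,\partial Z_j)\ge H/16$.

Put $\varepsilon=\tau/(\beta\Theta^2)$ and $\nu_j=\nu_L(X_j,Z_j;\varepsilon)$. By Theorem 3.5, the $\nu_j$ are independent and
$$\mathbb E\nu_j\le\bar\nu:=CH^{d-2}\log(n_h/\tau).$$

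Suppose that $\mathcal A$ holds. Let $f\in V(\Omega\setminus Q')$ and $u=Gf$, so that $u\in\mathcal S_L(Z_j)$. Let $\chi$ be the projector onto the cells within distance $m_j$ of $Q$. Then $L\chi u=[K,\chi]u$. This commutator has norm at most $\beta$ and involves only the values of $u$ on $X_j$. Hence
$$\|u\|_Q\le\beta\Theta\|u\|_{X_j}.$$
For $f$ in a subspace of codimension at most $\nu_j$, we have $\|u\|_{X_j}\le\varepsilon\Theta\|f\|$, and so $\|u\|_Q\le\tau\|f\|$.

The rank in question is therefore at most $\min_j\nu_j$. Independence and Markov's inequality give
$$\mathbb P\big(\min_j\nu_j>t\big)\le(\bar\nu/t)^4 .$$
Integrating yields $\mathbb E(\min_j\nu_j)^3\le4\bar\nu^3$. ∎

**Theorem 3.10.** *Let Assumptions 2 and 3 hold, with $d\in\{2,3\}$. In the operation count of section 2.4, the multilevel method has expected construction cost*
$$O(n_h\log^{d+4}n_h),$$
*and expected cost $O(n_h\log^4n_h)$ for each application of $E$ or $B_{\rm ML}^{-1}$. With probability at least $1-Cn_h^{-3}$,*
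$$\|f-LEf\|\le n_h^{-4}\|f\|\quad\text{for all }f\in V_h,\qquad\kappa(B_{\rm ML}^{-1}A_h)<2 .$$
*All constants depend only on $d$, $p$ and $\beta$.*

*Proof.* The accuracy statement follows from Theorem 2.5 and Lemma 3.6.

Since $G^T=G$, the two ranks in the definition of $r_Q$ coincide. Also $\log(1/\tau_0)\le C\log^2n_h$. For a cube of level $\ell$ and $s\in\{2,3\}$, Lemma 3.9 and Hölder's inequality give
$$\mathbb E\big[\mathbf 1_{\mathcal A}(1+r_Q)^s\big]\le C\,2^{s\ell(d-2)}\log^{2s}n_h .$$
There are $n_h2^{-\ell d}$ cubes on level $\ell$. By Theorem 2.5, the contributions of $\mathcal A$ to the two expected costs are at most
$$Cn_h\log^6n_h\sum_{\ell=0}^J2^{2\ell(d-3)}\qquad\text{and}\qquad Cn_h\log^4n_h\sum_{\ell=0}^J2^{\ell(d-4)} .$$
The first sum is bounded for $d=2$ and is $O(\log n_h)$ for $d=3$. The second sum is bounded in both cases. The event $\mathcal A^c$ contributes at most $O(n_h^3)\,\mathbb P(\mathcal A^c)=O(1)$. ∎

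## 4. Conclusion

We constructed two-level and multilevel Schwarz preconditioners for Hermitian least squares systems, and bounded their size and cost by counting the waves that cross an overlap. With one Cauchy-distributed resonator in each subwavelength cell and generous overlap, this count is $O(H^{d-2})$ up to a logarithm, compared with $H^{d-1}$ in a homogeneous medium. The result is a solver of nearly linear expected cost for undamped high-frequency systems of this class in two and three dimensions.

Section 2 applies to any invertible local matrix, but the rank estimates of section 3 use the Cauchy tails produced by resonances. We have not proved them for a bounded wave speed drawn independently in each cell, nor for the plane wave least squares discretization, which is the combination tested in [17]. We prove no matching lower bound in random media. The multilevel tolerances are as small as $\exp(-C\log^2n_h)$, so a floating-point implementation needs further analysis, and we report no numerical experiments.
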